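# Efficiency curves of Bregman contrastive estimation: Arbitrary shapes, a dichotomy and the rigidity of τ-NCE

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust variants of noise contrastive estimation (NCE) have a tuning parameter that is understood to exchange efficiency for robustness. It is known that no variant is more efficient than NCE itself. This paper asks what else can be said: which functions of the tuning parameter occur as efficiency curves? For power NCE, we prove that nothing else can be said. With the data and noise distributions fixed, every continuous curve in $[0,1]$ that starts at one is a uniform limit of efficiency curves of three-parameter exponential families. The same holds for the minimum density power divergence estimator. We then establish a dichotomy for any finite collection of redescending Bregman generators. Either two of them satisfy an explicit tail relation, which bounds their variance ratio in all models, or their efficiencies can be prescribed independently to any accuracy. For power NCE, the transition occurs at the exponent $3/2$. Finally, we determine the closure of the efficiency curves of $\tau$-NCE, all of which are monotone.

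## 1 INTRODUCTION

Noise contrastive estimation (NCE) fits an unnormalized model by classifying data against simulated noise [Gutmann and Hyvärinen, 2012]. Fujii et al. [2026] replaced its logistic loss by a Bregman divergence between class posteriors, and called the method Bregman contrastive estimation (BCE). BCE contains three families of robust estimators: power NCE (PNCE) with an exponent $\beta$ [Sasaki and Takenouchi, 2024], $\tau$-NCE and $\rho$-NCE. The first two reduce to NCE when their parameter is zero.

Fujii et al. [2026] proved that NCE has the smallest asymptotic variance in this class, and interpreted the result as a trade-off between efficiency and robustness. A user who has decided on a robust method needs a different comparison, namely between the robust variants themselves. The usual expectation, inherited from the density power divergence [Basu et al., 1998], is that a small exponent costs little efficiency and a larger one costs more.

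This paper determines how much of that expectation is a property of the method. We fix the data distribution, the noise distribution and the sample ratio, and let only the model vary. We obtain three results.

- **PNCE obeys no further law.** On $0\le\beta\le1$, its efficiency can follow any continuous curve that starts at one, to any accuracy. It may, for example, alternate between 1% and 99% a hundred times. Three parameters always suffice. The result extends to the density power divergence for normalized models.
- **Only a pair of generators can obstruct this freedom.** Finitely many redescending generators have unrestricted efficiencies if and only if no two of their weight functions make $w_1^{-1/2}-\kappa w_2^{-1/2}$ bounded for some $\kappa>0$.
- **$\tau$-NCE is rigid.** Its excess variance curves are, up to closure, exactly the positive combinations of one explicit family of increasing functions.

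Thus $\beta$ and $\tau$, which look like interchangeable tuning parameters, behave very differently.

Section 2 recalls BCE and earlier efficiency comparisons. Section 3 reduces the problem to finite dimensions. Section 4 treats the power family, and Section 5 treats general generators and $\tau$-NCE. Section 6 gives two explicit examples, and Section 7 concludes. Proofs are in the appendices.

## 2 BACKGROUND

### 2.1 BREGMAN CONTRASTIVE ESTIMATION

We observe $n$ samples from a distribution $P_{\rm d}$ with density $p_{\rm d}$, and $\nu n$ samples from a noise density $p_{\rm n}$. The model is $p^0_{\rm m}(x;\alpha)=q_{\rm m}(x;\theta)e^{-c}$ with $\alpha=(\theta,c)$, and it equals $p_{\rm d}$ at $\alpha_\star$. BCE fits the posterior $p^0_{\rm m}/(p^0_{\rm m}+\nu p_{\rm n})$ to the class labels under the Bregman divergence of a convex *generator* $\varphi$. The generator enters the asymptotics through its weight

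$$
w_\varphi(z)=v(z)\{\varphi''(z)+\varphi''(1-z)\},\qquad v(z):=z(1-z),\qquad 0<z<1 .
$$

Throughout, weights are continuous, positive and bounded. We call $\varphi$ *redescending* if $w_\varphi(z)\to0$ as $z\to0$. The three robust families in Table 1 are redescending for positive parameter values.

Table 1: Generators and weights. We write $w_\beta$ for the weight of PNCE.

| Method | $\varphi(z)$ | $w_\varphi(z)$ |
|---|---|---|
| NCE | $z\log z$ | $1$ |
| PNCE | $z^{\beta+1}/\{\beta(\beta+1)\}$ | $z^\beta(1-z)+z(1-z)^\beta$ |
| $\tau$-NCE | $(z+\tau)\log\frac{z+\tau}{1+\tau}$ | $(1+2\tau)\,v/(v+s_\tau)$, where $s_\tau:=\tau(1+\tau)$ |
| $\rho$-NCE | $-\log(z+\rho)$ | $v\,\{(z+\rho)^{-2}+(1-z+\rho)^{-2}\}$ |

Define

$$
f:=\frac{p_{\rm d}}{p_{\rm d}+\nu p_{\rm n}},\qquad {\rm d}\mu:=(1-f)\,{\rm d}P_{\rm d},\qquad g:=\nabla_\alpha\log p^0_{\rm m}(\cdot\,;\alpha_\star).
$$

A *problem* is a model whose score $g$ has linearly independent components in $L^2(P_{\rm d})$, together with a target $b^\top\theta$, $b\ne0$. By Theorem 1 and Eq. (36) of Fujii et al. [2026], under their regularity conditions, the asymptotic variance for this target is

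$$
\sigma^2_\varphi=\tilde b^\top J_\varphi^{-1}K_\varphi J_\varphi^{-1}\tilde b,\qquad
J_\varphi=\int w_\varphi(f)\,gg^\top{\rm d}\mu,\qquad K_\varphi=\int w_\varphi(f)^2gg^\top{\rm d}\mu, \tag{1}
$$

where $\tilde b=(b,0)$. Our results concern the quantity (1), which is unchanged when the weight is multiplied by a constant. The *efficiency* of $\varphi$ is $e_\varphi:=\sigma^2_{\rm NCE}/\sigma^2_\varphi$. We write $e_\beta$ and $e_\tau$ for PNCE and $\tau$-NCE.

### 2.2 EXISTING EFFICIENCY COMPARISONS

Theorem 2 of Fujii et al. [2026] gives $e_\varphi\le1$. Related optimality results for the logistic loss appear in Uehara et al. [2018] and Xu et al. [2025]. Kantorovich-type inequalities bound efficiency from below when the weights are bounded away from zero [Bloomfield and Watson, 1975, Knott, 1975], which excludes the present setting. All these results compare one estimator with the optimal one. For normalized models, Roy et al. [2026] optimize a worst-case variance under a breakdown constraint, with the exponents of the divergence held fixed.

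The closest work is that of Bryan et al. [2024]. They characterize when a weighted least squares estimator has a covariance determinant no larger than that of ordinary least squares, for every design. Their condition covers fractional powers of the weights, so the determinant is monotone along a power family. We study a single parameter, and describe the joint range of its variances over a whole family of estimators.

Theorems stating that every curve can occur are known for the convergence of GMRES [Greenbaum et al., 1996] and for generalization error as a function of dimension [Chen et al., 2021]. We borrow the form of the question from them. We know of no such result for robust efficiency.

## 3 REDUCTION TO FINITE DESIGNS

We fix $p_{\rm d}$, $p_{\rm n}$ and $\nu$. Let $R$ be the set of $z\in(0,1)$ such that $P_{\rm d}(|f-z|<\eta)>0$ for all $\eta>0$. We assume:

(A1) $P_{\rm d}$ has no atoms, and $p_{\rm n}>0$ wherever $p_{\rm d}>0$.

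(A2) $R$ contains an interval $(0,\delta)$.

Both hold if the densities are continuous and positive on $\mathbb R^d$ and $\inf p_{\rm d}/p_{\rm n}=0$. This includes noise with heavier tails than the data, which Fujii et al. [2026] recommend for robustness.

All models constructed for BCE are exponential families with a bounded statistic $T$:

$$
p^0_{\rm m}(x;\alpha)=p_{\rm d}(x)\exp\{\theta^\top T(x)-c\},\qquad \alpha_\star=0. \tag{2}
$$

A *design* consists of points $z_1,\dots,z_N\in R$, with repetitions allowed, and an affine subspace $\mathcal H\subset\mathbb R^N$ that does not contain the origin. For a weight $w$, let

$$
a_w:=\operatorname*{argmin}_{a\in\mathcal H}\ \sum_{l=1}^N\frac{a_l^2}{w(z_l)} . \tag{3}
$$

The *variance* of $w$ in the design is the squared Euclidean norm $\|a_w\|^2$. This is the variance of a weighted least squares estimator under white noise.

A family $(w_\lambda)_{\lambda\in\mathcal I}$ is called *compact* if $\mathcal I$ is a compact metric space and $w_\lambda(z)$ is positive, bounded and jointly continuous on $\mathcal I\times(0,1)$. Finite families are compact, and so is PNCE with $\beta\in[0,1]$.

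**Lemma 1** (Problems and designs)**.** *Assume (A1), and fix a compact family of weights.*

*(a) The variance function $\lambda\mapsto\sigma_\lambda^2$ of any problem is a uniform limit of variance functions of designs.*

*(b) The variance function of a design of codimension $D$ is a uniform limit of variance functions of $D$-parameter families (2) with target $\theta_1$.*

Appendix A contains the proof. The matrices in (1) depend continuously on $T\in L^2(P_{\rm d})$, uniformly over the family. Hence the statistics in (b) can be taken from any dense class of bounded functions, such as smooth compactly supported functions on $\mathbb R^d$.

## 4 EFFICIENCY CURVES OF THE POWER FAMILY

In every problem, $\beta\mapsto e_\beta$ is continuous, takes values in $(0,1]$ and equals one at $\beta=0$. Our first theorem shows that, up to closure, this list is complete.

**Theorem 1** (Every curve occurs)**.** *Assume (A1–2). Let $e:[0,1]\to[0,1]$ be continuous with $e(0)=1$, and let $\eta>0$. Then there is a three-parameter family (2) in which the efficiency of PNCE for $\theta_1$ satisfies*

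$$
\sup_{0\le\beta\le1}|e_\beta-e(\beta)|\le\eta .
$$

The proof is in Appendix B. In the construction, the exponent selects which layer of the tail the estimator relies on. Each layer measures the target together with a different multiple of a nuisance parameter, and the nuisance parameter is learned from the bulk of the data. These multiples can be chosen freely, and they determine how much nuisance error reaches the target. The number of layers grows with the complexity of the curve, while the number of parameters does not.

The same construction applies without noise samples. For a normalized model with score $u$, Basu et al. [1998] showed that the minimum density power divergence estimator has asymptotic covariance $J^{-1}KJ^{-1}$ at the model, where

$$
J=\int uu^\top p_{\rm d}^{1+\beta},\qquad K=\int uu^\top p_{\rm d}^{1+2\beta}-\Big(\int u\,p_{\rm d}^{1+\beta}\Big)\Big(\int u\,p_{\rm d}^{1+\beta}\Big)^{\!\top}. \tag{4}
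$$

**Corollary 1** (Density power divergence)**.** *Let $p_{\rm d}$ be a bounded, continuous and positive density on $\mathbb R^d$, such as the standard normal. Then the conclusion of Theorem 1 holds for the efficiency of the minimum density power divergence estimator relative to maximum likelihood, in normalized three-parameter exponential families through $p_{\rm d}$.*

Both statements also hold when efficiency is measured by the total asymptotic variance of $\hat\theta$. Indeed, multiplying $T_2$ and $T_3$ by a large constant makes the variances of $\hat\theta_2$ and $\hat\theta_3$ uniformly negligible, and leaves that of $\hat\theta_1$ unchanged.[^1]

[^1]: For the same reason, the trace comparison in Corollary 2 of Bryan et al. [2024], stated there for all design matrices, needs a normalization of the design. Take error variances $\omega=(1,4,9)$ and regressors $\mathbf 1$ and $\omega$. The sample mean is both the ordinary least squares and the best linear unbiased estimator of its expectation. Working variances $\sqrt\omega$ give a different, hence worse, estimator, and a reparametrization lets this contrast dominate the trace. Their determinant comparison is not affected.

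## 5 GENERAL GENERATORS: FREEDOM AND RIGIDITY

### 5.1 A DICHOTOMY

Theorem 1 exploits the different decay rates of the weights. Much finer differences have the same effect. We call two generators *tied* if, for some $\kappa>0$,

$$
\sup_{0<z<1}\big|w_1(z)^{-1/2}-\kappa\,w_2(z)^{-1/2}\big|<\infty . \tag{5}
$$

This is an equivalence relation. Since weights are symmetric about $1/2$, it depends only on their behavior as $z\to0$.

**Theorem 2** (Dichotomy)**.** *Assume (A1–2), and let $\varphi_1,\dots,\varphi_k$ be redescending.*

*(a) If $\varphi_i$ and $\varphi_j$ are tied, there is a constant $C$, depending only on these two generators, such that $C^{-1}\le e_{\varphi_i}/e_{\varphi_j}\le C$ in every problem.*

*(b) If no two generators are tied, the vectors $(e_{\varphi_1},\dots,e_{\varphi_k})$ arising from families (2) with at most $k+1$ parameters are dense in $[0,1]^k$.*

Appendix C gives the proof. One might expect additional obstructions from relations among three or more generators, such as $1/w_3=1/w_1+1/w_2$. Part (b) shows that such relations impose no constraint unless some pair is tied.

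The proof follows the pattern of the Stone–Weierstrass theorem. We show that the responses which can be imposed on the $k$ estimators from the tail are closed under products and affine maps, and that they separate any two untied generators.

**Corollary 2** (Threshold at $3/2$)**.** *The PNCE generators with $0<\beta<3/2$ are pairwise untied. PNCE with $\beta=1$, PNCE with any $\beta\ge3/2$, and all $\tau$-NCE and $\rho$-NCE generators with $\tau,\rho>0$ are tied to one another.*

The proof is in Appendix D. For $1<\beta<3/2$ the generators are of class $\mathcal C^2$. In a fixed model they therefore share one limiting variance as $\nu\to\infty$ [Fujii et al., 2026, Proposition 2]. Nevertheless, at every finite $\nu$ their efficiencies can be prescribed independently. For instance, there is a model in which $\beta=1.1$ is less than 1% efficient and $\beta=1.1001$ is more than 99% efficient.

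### 5.2 THE EFFICIENCY CURVES OF τ-NCE

Corollary 2 shows that the curves of $\tau$-NCE are constrained. They can be described completely. Let $\bar v:=\sup_{z\in R}v(z)\le1/4$.

**Theorem 3** (Rigidity of $\tau$-NCE)**.** *Assume (A1–2). The curves $\tau\mapsto1/e_\tau$ of all problems have the same uniform closure on $[0,\infty)$ as the finite sums*

$$
1+\sum_j m_j\Big(\frac{s_\tau}{s_\tau+t_j}\Big)^2,\qquad m_j\ge0,\quad 0<t_j\le\bar v . \tag{6}
$$

*In particular, for $0<\tau<\tau'$ every problem satisfies*

$$
1\le\frac{\sigma^2_{\tau'}}{\sigma^2_\tau}\le\Big(\frac{1+\bar v/s_\tau}{1+\bar v/s_{\tau'}}\Big)^2, \tag{7}
$$

*and neither bound can be improved.*

The proof is in Appendix E. One inclusion uses the familiar diagonalization of a linear matrix pencil, as in the study of matrix weighted averages by Chamberlain and Leamer [1976]. The converse inclusion shows that (6) is the only restriction.

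Thus increasing $\tau$ never improves the asymptotic variance of any target. Moreover, increasing it from $1$ to any larger value multiplies that variance by at most $81/64$, whatever the model and noise. The exponent $\beta$ offers neither kind of guarantee.

## 6 EXPLICIT EXAMPLES

### 6.1 A REVERSAL ON THREE POINTS

Take $z=(1/2,10^{-2},10^{-4})$, assumed to lie in $R$. Put $G_l=1/v(z_l)$, $V_l=1/w_{1/2}(z_l)$ and

$$
m=(G_3-G_2,\ G_1-G_3,\ G_2-G_1),\qquad u_l=\sqrt{|m_l|/V_l},\qquad a_l=m_l/u_l .
$$

Let $\mathcal H=a+\mathbb Ru$. Since $\sum m_l=\sum G_lm_l=0$, the minimizer (3) equals $a$ for both $\beta=0$ and $\beta=1$. Hence $e_1=1$, whereas

$$
\frac1{e_{1/2}}=1+\frac{(\sum V_lm_l)^2\,\sum|m_l|/V_l}{(\sum|m_l|)^2\,\sum V_l|m_l|}\approx1.81 .
$$

The efficiencies at $\beta=0,\frac12,1$ are therefore 100%, about 55%, and 100%. By Lemma 1, two-parameter families approach these values.

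### 6.2 THE GAUSSIAN FAMILY

Monotonicity fails even in a textbook model, although only slightly. Take data $N(0,1)$, noise $N(-1/2,1)$, the model $\exp(\theta_1x+\theta_2x^2-c)$ and the target $\theta_1+\theta_2/2$.

As $\nu\to\infty$, the rescaled weight $\nu^\beta w_\beta(f)$ converges to a multiple of $e^{tx}$, where $t=\beta/2$. It is dominated by $2(p_{\rm d}/p_{\rm n})^\beta$, so (1) converges too. With $\kappa=1/4-t$, the function

$$
a(x)=e^{tx-t^2/2}\big[(x-t)+\kappa\{(x-t)^2-1\}\big]
$$

has inner products $1,\frac12,0$ with $x,x^2,1$ under $N(0,1)$. The limit of (1) is therefore

$$
\mathbb E_{\rm d}[a^2]=e^{t^2}\{(t+\kappa t^2)^2+(1+2\kappa t)^2+2\kappa^2\}.
$$

Its values at $\beta=0,\frac12,1$ are $1.1250$, $1.1310$ and $1.1285$ to four decimals. Thus $\beta=1$ is strictly more efficient than $\beta=1/2$ for all large $\nu$.

## 7 CONCLUSION

Apart from continuity, the optimality of NCE is the only constraint on the efficiency curve of PNCE on $[0,1]$, and the density power divergence behaves in the same way. For finitely many redescending generators, relation (5) decides exactly when the efficiencies are unrestricted. In contrast, $\tau$-NCE has monotone curves of an explicit form.

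These are statements about first-order asymptotic variances over all models. The constructions use statistics that are large on rare events, so the asymptotics may require very large samples. We do not know whether three parameters are necessary in Theorem 1.

# Supplementary Material

## A PROOF OF LEMMA 1

Write $\mathcal H=\{a:X^\top a=b\}$, where $X\in\mathbb R^{N\times D}$ has rank $D$ and $b\neq0$. With $W={\rm diag}(w(z_l))$, Lagrange multipliers give $a_w=WX(X^\top WX)^{-1}b$. Hence

$$
\|a_w\|^2=b^\top(X^\top WX)^{-1}X^\top W^2X\,(X^\top WX)^{-1}b. \tag{8}
$$

(a) Since $f\in R$ almost surely, there are simple functions $f_n$ with values in $R$ and $f_n\to f$ almost surely. The quantity $\sup_\lambda|w_\lambda(f_n)-w_\lambda(f)|$ is bounded, and it tends to zero almost surely by compactness. By dominated convergence, replacing $f$ by $f_n$ inside the weights changes $J_\lambda$ and $K_\lambda$ by $o(1)$, uniformly in $\lambda$. The matrices $J_\lambda$ are uniformly positive definite, so the variances converge uniformly.

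For each value $z$ of $f_n$, write $\int_{\{f_n=z\}}gg^\top{\rm d}\mu$ as a finite sum of matrices $X_lX_l^\top$. Attach the row $X_l^\top$ to the point $z$. The modified variance is then (8), with $\tilde b$ in place of $b$.

(b) After a change of basis in $\mathbb R^D$, we may take $b=(1,0,\dots,0)^\top$. By (A1), for every $\epsilon>0$ there are disjoint sets $E_l\subset\{|f-z_l|<\epsilon\}$ with $0<\mu(E_l)<\epsilon$. Let $X_l^\top$ be the rows of $X$, and set

$$
T=\sum_lX_l\,\mathbf 1_{E_l}\big/\sqrt{\mu(E_l)} . \tag{9}
$$

Then $g=(T,-1)$, and $\int\|T\|\,{\rm d}\mu=O(\sqrt\epsilon)$. As $\epsilon\to0$, uniformly in $\lambda$,

$$
J_\lambda\to{\rm diag}\Big(X^\top W_\lambda X,\ \int w_\lambda(f)\,{\rm d}\mu\Big),\qquad
K_\lambda\to{\rm diag}\Big(X^\top W_\lambda^2X,\ \int w_\lambda(f)^2{\rm d}\mu\Big).
$$

The first limit is uniformly positive definite. Hence (1) converges uniformly to (8). □

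## B PROOFS OF THEOREM 1 AND COROLLARY 1

By Lemma 1(b), it suffices to construct designs of codimension three. By approximation, we may assume that $e$ is positive and nonconstant. Put $h=\sqrt{1/e-1}$, so that $h(0)=0$. We make the variance uniformly close to $1+h(\beta)^2$ on $[0,1]$. This proves the theorem, because $\beta=0$ is NCE.

Fix $z_*\in R$. We use only two properties of the weights:

$$
\tfrac12z^\beta\le w_\beta(z)\le2z^\beta\quad(z\le\tfrac12),\qquad \inf_{0\le\beta\le1} w_\beta(z_*)>0 . \tag{10}
$$

**The design.** Let $\varpi(\beta)=2^\beta/(1+2^\beta)\in[\frac12,\frac23]$. Choose a continuous function $H$ on $[0,1]$ with $H(\varpi(\beta))=h(\beta)$. For constants $N$, $M$ and $\epsilon$, to be chosen in this order, set

$$
h_j=H(j/N),\qquad m_j=M\binom Nj,\qquad z_j=\epsilon2^j\qquad(0\le j\le N),
$$

where $\epsilon2^N<\min(\delta,1/2)$. The points of the design are $z_*,z_*,z_0,\dots,z_N$, and

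$$
\mathcal H=\Big\{\Big(1,\ \sum_j\pi_jh_j,\ \frac{\pi_0}{\sqrt{m_0}},\dots,\frac{\pi_N}{\sqrt{m_N}}\Big):\ \pi\in\mathbb R^{N+1},\ \sum_j\pi_j=1\Big\}.
$$

This space has dimension $N$ in $\mathbb R^{N+3}$.

**The minimizer.** Define

$$
\omega_j=\frac{m_jw_\beta(z_j)}{w_\beta(z_*)},\qquad p_j=\frac{\omega_j}{\sum_l\omega_l},\qquad\bar h=\sum_jp_jh_j,\qquad\Sigma=\sum_j\omega_j(h_j-\bar h)^2 .
$$

Problem (3) amounts to minimizing $(\sum\pi_jh_j)^2+\sum\pi_j^2/\omega_j$ subject to $\sum\pi_j=1$. Its solution is

$$
\pi_j=p_j-\frac{\bar h}{1+\Sigma}\,\omega_j(h_j-\bar h).
$$

Indeed, these numbers sum to one and satisfy $\sum\pi_jh_j=\bar h/(1+\Sigma)$. The quantity $h_j\bar h/(1+\Sigma)+\pi_j/\omega_j$ does not depend on $j$, which is the Lagrange condition. The variance is therefore

$$
1+\Big(\frac{\bar h}{1+\Sigma}\Big)^2+\sum_j\frac{\pi_j^2}{m_j}. \tag{11}
$$

Fix $\eta'>0$.

**Choice of $N$.** This step is Bernstein's proof of the Weierstrass theorem. By (10), each $p_j$ is within a factor of four of $\Pr(B=j)$, where $B\sim{\rm Bin}(N,\varpi(\beta))$. Hence

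$$
|\bar h-h(\beta)|\le4\,\mathbb E\,|H(B/N)-H(\varpi(\beta))| .
$$

By Chebyshev's inequality and uniform continuity, the right-hand side is at most $\eta'$ for all $\beta$ once $N$ is large. This bound does not involve $M$ or $\epsilon$. We also take $N$ so large that the $h_j$ are not all equal.

**Choice of $M$.** We have $p_l\ge3^{-N}/4$ for all $l$, and

$$
\frac{\omega_j|h_j-\bar h|}{1+\Sigma}\le\frac{p_j|h_j-\bar h|}{\sum_lp_l(h_l-\bar h)^2}.
$$

Thus $|\pi_j|$ is bounded by a constant that depends only on $N$ and $H$. For large $M$, the last term of (11) is at most $\eta'$, for all $\beta$ and $\epsilon$.

**Choice of $\epsilon$.** Take $\beta_0>0$ such that $h\le\eta'$ on $[0,\beta_0]$. On this interval $|\bar h|\le2\eta'$, so

$$
\Big|\frac{\bar h}{1+\Sigma}-h(\beta)\Big|\le3\eta' . \tag{12}
$$

On $[\beta_0,1]$, (10) gives $\Sigma=O(\epsilon^{\beta_0})$ uniformly. Hence (12) also holds there when $\epsilon$ is small. Since $\eta'$ is arbitrary, (11) and (12) prove Theorem 1. □

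*Proof of Corollary 1.* Let $p_{\rm d}$ play the role of $f$, and $P_{\rm d}$ that of $\mu$. The essential range of $p_{\rm d}$ contains an interval $(0,\delta)$, and the weights $z^\beta$ satisfy (10). The construction above therefore applies.

For the statistic (9), the score of the normalized family is $u=T-\mathbb E_{\rm d}T$, and $\mathbb E_{\rm d}\|T\|\to0$. Since $p_{\rm d}$ is bounded, the matrices in (4) converge to $X^\top W_\beta X$ and $X^\top W_\beta^2X$, uniformly in $\beta$. The variance converges uniformly to (8), and $\beta=0$ is maximum likelihood. □

## C PROOF OF THEOREM 2

Write $V_i=1/w_{\varphi_i}$, and let $V_0=1$ correspond to NCE. For vectors indexed by points $z_l$, put $\langle a,a'\rangle_i=\sum_lV_i(z_l)a_la'_l$, with norm $\|\cdot\|_i$. Thus $\|\cdot\|_0=\|\cdot\|$. Let $a^{(i)}$ be the minimizer (3) for generator $i$. By Lemma 1, it suffices to work with designs.

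### C.1 TIED GENERATORS

Rescale $V_j$ so that $\sqrt{V_i}-\sqrt{V_j}$ is bounded. Since $V_i\ge1/\bar w$, where $\bar w=\sup w_{\varphi_i}$, we get $|V_j-V_i|\le C'\sqrt{V_i}$ for a constant $C'$.

The vector $d=a^{(i)}-a^{(j)}$ is parallel to $\mathcal H$, so $\langle a^{(i)},d\rangle_i=\langle a^{(j)},d\rangle_j=0$. Therefore

$$
\|d\|_i^2=\langle a^{(j)},d\rangle_j-\langle a^{(j)},d\rangle_i\le C'\|a^{(j)}\|\,\|d\|_i .
$$

As $\|d\|\le\sqrt{\bar w}\,\|d\|_i$, it follows that $\|a^{(i)}\|\le(1+C'\sqrt{\bar w})\|a^{(j)}\|$. Exchanging $i$ and $j$ proves (a).

### C.2 BLOCKS

In this subsection, generator indices run over $1,\dots,k$, and products of vectors in $\mathbb R^k$ are coordinatewise.

A *block* consists of finitely many points of $R$, together with a linear subspace $Y$ and two vectors $\xi$ and $\zeta\notin Y$ in the corresponding coordinate space. Let $\xi^{(i)}$ and $\zeta^{(i)}$ be the projections of $\xi$ and $\zeta$ onto the orthogonal complement of $Y$ with respect to $\langle\cdot,\cdot\rangle_i$. Then

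$$
q_i(s,t):=\min_{y\in Y}\|s\xi-t\zeta+y\|_i^2=\|s\xi^{(i)}-t\zeta^{(i)}\|_i^2=A_i(t-h_is)^2+B_is^2,
$$

where $A_i=\|\zeta^{(i)}\|_i^2>0$, $h_i=\langle\xi^{(i)},\zeta^{(i)}\rangle_i/A_i$ and $B_i\ge0$. We use the following terms.

- The vector $h\in\mathbb R^k$ is the *gain*, and the $A_i$ are the *stiffnesses*.
- The *size* is $\max_i(\|\xi^{(i)}\|+\|\zeta^{(i)}\|)$.
- A sequence of blocks is *good* if all stiffnesses tend to infinity and the size tends to zero.
- A vector is *attainable* if it is the limit of the gains of a good sequence.

A good sequence forces generator $i$ to choose $t\approx h_is$, while contributing almost nothing to its variance.

**Lemma 2.** *(a) The zero vector is attainable. If $h$ is attainable, so is $c_1h+c_2\mathbf 1$ for all real $c_1,c_2$.*

*(b) Let $h$ be attainable, and let $h'^{\,n}$ be the gains of a good sequence, not necessarily bounded. If $h\,h'^{\,n}$ converges, its limit is attainable. In particular, products of attainable vectors are attainable.*

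*Proof.* (a) Take one point $z\to0$, with $Y=\{0\}$, $\xi=0$ and $\zeta=(\min_iV_i(z))^{-1/4}$. This sequence has gain zero, and it is good because the generators are redescending.

Replacing $\xi$ by $c_1\xi+c_2\zeta$ transforms the gain as required. It preserves the stiffnesses and increases the size by at most a constant factor.

(b) Given blocks $(Y,\xi,\zeta)$ and $(Y',\xi',\zeta')$, concatenate their points and define

$$
\tilde\xi=(\xi,0),\qquad\tilde\zeta=(0,\zeta'),\qquad\tilde Y=(Y\oplus Y')+\mathbb R\,(-\zeta,\xi').
$$

Then $\tilde q_i(s,t)=\min_r\{q_i(s,r)+q_i'(r,t)\}$. The minimum is attained at

$$
r=\frac{A_ih_is+A_i'h_i't}{A_i+A_i'h_i'^2+B_i'},
$$

and the minimizing vector is $(s\xi^{(i)}-r\zeta^{(i)},\ r\xi'^{(i)}-t\zeta'^{(i)})$.

Keep the second block fixed, and let the first run through a good sequence whose gains tend to $h$. Along this sequence, $r$ differs from $s$ times the current gain by $O((|s|+|t|)/A_i)$. Hence $\tilde q_i(s,t)-B_is^2$ converges coefficientwise to $q_i'(h_is,t)$.

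The coefficients of $t^2$ and $st$ show that the composite stiffnesses tend to $A_i'$ and that the composite gain tends to $hh'$. The first part of the minimizing vector tends to zero. So the upper limit of the composite size is at most $\max(1,\|h\|_\infty)$ times the size of the second block.

Apply this to each block of the second sequence, and take a diagonal sequence. □

**Lemma 3** (Separation)**.** *If $\varphi_i$ and $\varphi_j$ are not tied, there is a good sequence whose gains at $i$ and $j$ tend to $0$ and $1$, in some order.*

*Proof.* Put $\psi=V_j/V_i$, $U=\min(V_i,V_j)$ and

$$
\Delta(z,z')=\frac{\psi(z)-\psi(z')}{\psi(z)+\psi(z')}=\tanh\Big(\frac12\log\frac{\psi(z)}{\psi(z')}\Big).
$$

We claim that $\Delta(z,z')^2\min\{U(z),U(z')\}$ is unbounded on $(0,\delta)^2$. Suppose that it is bounded. Since $U\to\infty$ at zero, $\log\psi$ satisfies the Cauchy criterion there, so $\psi(z)\to\kappa^2$ for some $\kappa\in(0,\infty)$. Letting $z'\to0$ gives $\psi(z)-\kappa^2=O(V_i(z)^{-1/2})$ as $z\to0$. Then $\sqrt{V_j}-\kappa\sqrt{V_i}=\sqrt{V_i}(\sqrt\psi-\kappa)$ is bounded, and the generators are tied. This proves the claim.

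Choose pairs $(z,z')$ along which this quantity diverges. Exchanging $i$ and $j$ changes only the sign of $\Delta$, so we may assume $\psi(z)\ge1$ along a subsequence. On the two points $z,z'$, take $Y=\{0\}$ and

$$
\zeta=\big(V_i(z)^{-1/2},\,V_i(z')^{-1/2}\big),\qquad\xi=\Delta^{-1}\big(V_i(z)^{-1/2},\,-V_i(z')^{-1/2}\big).
$$

Then $A_i=2$, $A_j=\psi(z)+\psi(z')\ge1$, $h_i=0$ and $h_j=1$. The size $\epsilon_n$ tends to zero by the choice of the pairs. Multiply both vectors by $\epsilon_n^{-1/2}$. The gains are unchanged, the size still tends to zero, and $A_i,A_j\to\infty$.

It remains to make the other stiffnesses diverge. Append one coordinate taken from the one-point sequence of Lemma 2(a). This adds a diverging amount to every $A_l$, and does not change the products $A_lh_l$. Move along the one-point sequence slowly enough that the additions to $A_i$ and $A_j$ are $o(\min(A_i,A_j))$. The resulting sequence is good, with $h_i=0$ and $h_j\to1$. □

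**Lemma 4.** *If no two generators are tied, every coordinate vector of $\mathbb R^k$ is attainable.*

*Proof.* Fix $i$. Let $S\ni i$ be a smallest set whose indicator $\mathbf 1_S$ is attainable. Such a set exists because $\mathbf 1$ is attainable. Suppose that $S$ contains some $j\ne i$.

Take the sequence of Lemma 3, with gains $h^n$. The number $M_n=\max_{l\in S}|h^n_l|$ is eventually at least $1/2$. Replacing $\xi$ by $\xi/M_n$ therefore leaves the sequence good. Along a subsequence, $\mathbf 1_Sh^n/M_n$ converges to a vector $h$, which is attainable by Lemma 2(b).

The vector $h$ vanishes at $i$ or $j$, and has modulus one somewhere on $S$. Hence $S'=\{l\in S:h_l=h_i\}$ is a proper subset of $S$ containing $i$. By Lemma 2,

$$
\mathbf 1_{S'}=\mathbf 1_S\prod_{l\in S\setminus S'}\frac{h-h_l\mathbf 1}{h_i-h_l}
$$

is attainable. This contradicts the minimality of $S$. □

### C.3 UNTIED GENERATORS

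Fix target efficiencies $e_1,\dots,e_k\in(0,1]$, and put $u_j=\sqrt{1/e_j-1}$. For each $j$, let $(Y_j,\xi_j,\zeta_j)$ run through a good sequence attaining the $j$-th coordinate vector. Denote its gains and stiffnesses by $h_{ij}$ and $A_{ij}$. Use two copies of a fixed point $z_*\in R$, followed by the points of all $k$ blocks, and set

$$
\mathcal H=\Big\{\Big(1,\ \sum_jt_ju_j,\ (\xi_j-t_j\zeta_j+y_j)_{j=1}^k\Big):\ t\in\mathbb R^k,\ y_j\in Y_j\Big\}.
$$

After minimizing over the $y_j$, generator $i\ge1$ chooses $t$ to minimize

$$
V_i(z_*)\Big(\sum_jt_ju_j\Big)^2+\sum_jA_{ij}(t_j-h_{ij})^2 .
$$

Comparison with $t_j=h_{ij}$ shows that the second sum stays bounded. Since $A_{ij}\to\infty$, the minimizer $t$ tends to the $i$-th coordinate vector. The sizes tend to zero, so the block coordinates of $a^{(i)}$ tend to zero in Euclidean norm. Hence

$$
\|a^{(i)}\|^2\to1+u_i^2=1/e_i .
$$

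For NCE, the first coordinate gives $\|a^{(0)}\|\ge1$. Taking $t=0$ and $\xi_j+y_j=\xi_j^{(1)}$ gives an element of $\mathcal H$ whose norm tends to one. Thus $\|a^{(0)}\|\to1$, and the efficiencies converge to $(e_1,\dots,e_k)$.

Finally, replace $\mathcal H$ by

$$
\mathcal H'=\{a:\ \langle a^{(i)},a-a^{(i)}\rangle_i=0\ \text{ for }i=0,\dots,k\}.
$$

This space contains $\mathcal H$, excludes the origin and has codimension at most $k+1$. By Pythagoras' theorem it has the same minimizers $a^{(0)},\dots,a^{(k)}$. Lemma 1(b) completes the proof. □

## D PROOF OF COROLLARY 2

As $z\to0$, Table 1 gives

$$
w_\beta(z)^{-1/2}=\begin{cases}z^{-\beta/2}(1+o(1)),&0<\beta<1,\\ (2z)^{-1/2}+O(1),&\beta=1,\\ z^{-1/2}-\tfrac12z^{\beta-3/2}(1+o(1))+O(1),&\beta>1.\end{cases}
$$

Consider two distinct exponents in $(0,3/2)$. If one is below $1$, the leading orders differ and (5) fails. Otherwise, the leading terms determine $\kappa$, and an unbounded term of order $z^{\beta-3/2}$ remains, where $\beta$ is the smallest of the two exponents that exceeds $1$. So (5) fails again.

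For $\beta\ge3/2$, the term $z^{\beta-3/2}$ is bounded. The weights of $\tau$-NCE and $\rho$-NCE have the form $Cz(1+O(z))$ with $C>0$. In all these cases, and for $\beta=1$, the function $w^{-1/2}$ is a positive multiple of $z^{-1/2}$ up to a bounded term. □

## E PROOF OF THEOREM 3

Write $s=s_\tau$. The rescaled weights $(1+s)v/(v+s)$, for $s\in[0,\infty]$, form a compact family. By Lemma 1, it suffices to consider designs.

**Every design has the form (6).** Let $\Gamma={\rm diag}(1/v(z_l))$. Let $\mathcal U$ be the direction space of $\mathcal H$, and let $P$ be the orthogonal projection onto $\mathcal U$. Denote the minimizer (3) by $a(s)$, and rescale $\mathcal H$ so that $\|a(0)\|=1$.

The reciprocal weight is proportional to $1+s/v$. Hence $P(I+s\Gamma)a(s)=0$ and $Pa(0)=0$. With $Q=P\Gamma|_{\mathcal U}$, this gives

$$
a(s)=a(0)-s(I+sQ)^{-1}P\Gamma a(0).
$$

Since $Q\succeq I/\bar v$, it has an orthonormal eigenbasis $u_j$ with eigenvalues $1/t_j$, where $0<t_j\le\bar v$. Therefore

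$$
\|a(s)\|^2=1+\sum_jm_j\Big(\frac s{s+t_j}\Big)^2,\qquad m_j=t_j^2\,\langle u_j,\Gamma a(0)\rangle^2 . \tag{13}
$$

**Every sum (6) is approached.** By continuity, we may assume $t_j<\bar v$. For each $j$, take two points $z_j,z_j'\in R$ with

$$
G_j:=1/v(z_j)<1/t_j<G_j':=1/v(z_j').
$$

In their coordinate plane, choose a unit vector $u_j$ with $\langle u_j,\Gamma u_j\rangle=1/t_j$. Let $u_j^\perp$ be a perpendicular unit vector in that plane. A direct calculation gives

$$
\langle u_j,\Gamma u_j^\perp\rangle^2=(1/t_j-G_j)(G_j'-1/t_j).
$$

By (A2) we can let $z_j'\to0$, and this quantity then diverges. The numbers

$$
\kappa_j:=\frac{\sqrt{m_j}}{t_j\,|\langle u_j,\Gamma u_j^\perp\rangle|}
$$

can thus be made to satisfy $\sum\kappa_j^2<1$. Add one more point, with coordinate vector $u_0$, and set

$$
a(0)=\Big(1-\sum_{j\ge1}\kappa_j^2\Big)^{1/2}u_0+\sum_{j\ge1}\kappa_ju_j^\perp,\qquad\mathcal H=a(0)+{\rm span}\{u_j:j\ge1\}.
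$$

For this design, (13) is exactly the prescribed sum.

**The bounds (7).** For $s'>s>0$, the ratio of $s'/(s'+t)$ to $s/(s+t)$ equals $(1+t/s)/(1+t/s')$. It is at least one and increases with $t$. This proves (7) for every sum (6), and hence for every problem. The empty sum gives the lower bound. A single term with $t_1=\bar v$ and $m_1\to\infty$ approaches the upper bound. □
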